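\documentclass{article}
\usepackage[colorlinks=true]{hyperref}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[lmargin=3cm, rmargin=3cm]{geometry}
\usepackage{lmodern}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\F}[1]{\Vert #1\Vert_F}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}

\title{Local inference for determinantal point processes\\ with short-range kernels of norm below one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood of a determinantal point process (DPP) is a ratio of two large determinants, built from a kernel $L$ that is obtained from the correlation kernel $K$ by a global inversion. We show that this likelihood is nevertheless local. Let $K$ be a Hermitian kernel on a finite or continuous domain, in any dimension, with bounded local intensity, norm at most $1-\delta$, and at least stretched exponential decay. We prove that the DPP is a Markov field of range $r$, up to an error per unit volume that is stretched exponential in $r$, and exponential for kernels with Gaussian decay. We assume neither stationarity, nor low intensity, nor any lower bound on the spectrum. The main tool is a dimension-free inequality: a DPP sample, used as a set of pseudo-inputs for $L$, leaves a residual whose spatial moments are controlled by those of $K$. For $n$ items with boundedly many per unit cube, we deduce an exact sampler that takes $n\,\mathrm{polylog}(n)$ arithmetic operations in expectation. At the same cost we obtain certified bounds on the likelihood, which are tight with high probability under the model. For the continuous Gaussian DPP on $n$ unit cubes, we obtain a density within $\varepsilon$ of the true one in total variation, which is evaluated in $n\,\mathrm{polylog}(n/\varepsilon)$ operations. These algorithms take $K$ as input and use no spectral decomposition.
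\end{abstract}

\section{Introduction}
\label{s:intro}

Determinantal point processes (DPPs) are standard models of repulsive point patterns in probability \cite{HKPV06}, machine learning \cite{KuTa12} and spatial statistics \cite{LMR15}. A DPP is specified by a kernel $K$, from which one reads its intensity and its correlations. Its likelihood, however, is written in terms of $L=K(I-K)^{-1}$, and is normalized by $\det(I+L)$. Affandi et al.\ \cite{AFAT14} bound this constant using the leading eigenvalues of $L$. Bardenet and Titsias \cite{BaTi15} remove the need for eigenvalues by means of pseudo-inputs \cite{Tit09}. Two obstacles remain after their work. One has to parametrize $L$ rather than the interpretable kernel $K$, and they leave open how to pass from one to the other without spectral knowledge. Moreover, the numerator of the likelihood is a dense determinant, whose cost is cubic in the number of observed points.

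Other methods also face these obstacles. For stationary $K$, approximate likelihoods are proposed in \cite{LMR15,PoLa21}. They keep the dense determinant, and the error in log likelihood is shown in \cite{PoLa21} to be of smaller order than the volume for processes on $\mathbb{Z}^d$, the continuous case being left open there. Sampling by sequential factorization \cite{LGD20,Pou19} needs no eigendecomposition, but costs $O(n^3)$ for $n$ items. For a kernel of finite range on a planar grid, sparse factorization lowers this to $O(n^{3/2})$. The samplers of \cite{DCV19,ALV22} are nearly linear in $n$ when the sample is small, but not when its size is proportional to $n$, as it is in spatial statistics.

In this paper, we remove both obstacles for short-range kernels of norm at most $1-\delta$. The main result is that such a DPP is an approximate Markov field, in every dimension and at every bounded intensity (Theorems~\ref{t:markov} and \ref{t:continuous}). Its likelihood thus factorizes, up to a small total error, into conditional likelihoods on windows of polylogarithmic size, as in Vecchia's approximation for Gaussian processes \cite{Vec88}. Each factor only involves the restriction of $K$ to one window. This yields algorithms of near-linear cost for finite DPPs with boundedly many items per unit cube, and for the continuous Gaussian DPP. To our knowledge, these are the first such guarantees for $d\geq 2$ that do not need a lower bound on the spectrum of $K$ or a low intensity.

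The absence of a lower bound is the crux. If the spectrum of $K$ lies in $[\delta,1-\delta]$, the matrices that are inverted when conditioning are uniformly well conditioned, and their inverses inherit the decay of $K$ \cite{Jaf90}. Shirai and Takahashi \cite{ShTa03b} prove the Gibbs property of lattice DPPs in this regime. But a lower bound never holds on a continuous domain, nor uniformly for a smooth kernel on scattered items. On continuous domains, Georgii and Yoo \cite{GeYo05} prove a weak Gibbs property, and obtain local conditional intensities when $L$ has finite range and the process does not percolate. Conditional kernels are known to be martingales, which gives tail triviality \cite{Lyo03,BQS16}. Exact conditional independences of DPPs are studied in \cite{SaRi18}. The screening bounds of \cite{SSO17} concern Green's functions of elliptic operators at well-spread points. The recent bounds of \cite{Neg26} concern the quantum conditional mutual information of free fermions, which does not in general control the classical one, since measuring the conditioning region can create dependence.

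In Section~\ref{s:finite}, we prove a screening inequality and the Markov property for DPPs over finite sets. In Section~\ref{s:learning}, we turn them into bounds on the likelihood, an exact sampler, and guarantees for Bayesian inference. Section~\ref{s:continuous} deals with continuous domains, Section~\ref{s:gaussian} works out the Gaussian kernel, and Section~\ref{s:discussion} discusses the limits of the results.

\section{DPPs over finite sets}
\label{s:finite}

\subsection{Definition, likelihood and conditioning}

Let $\cY=\{1,\dots,n\}$. For a matrix $A$, we write $A_{ST}$ for the submatrix with rows in $S$ and columns in $T$, and $A_S=A_{SS}$. The operator, Frobenius and trace norms are $\Vert A\Vert$, $\F{A}$ and $\Vert A\Vert_1$. Throughout, $K$ is a real or complex Hermitian matrix with
\begin{equation}
0\preceq K\preceq (1-\delta)I,\qquad 0<\delta<1,
\label{e:gap}
\end{equation}
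and $Y$ is the DPP of kernel $K$, that is, $\P(S\subset Y)=\det K_S$. We denote its law by $P$. The restriction $Y\cap B$ is the DPP of kernel $K_B$, which also satisfies \eqref{e:gap}. Set $L=K(I-K)^{-1}$ and $M=I+L=(I-K)^{-1}$, so that $\Vert M\Vert\leq 1/\delta$. The likelihood is \cite{KuTa12}
\begin{equation}
P(Z)=\frac{\det L_Z}{\det M}=\vert\det H(Z)\vert,\qquad H(Z)=K-\diag(1_{x\notin Z}).
\label{e:likelihood}
\end{equation}
When $P(Z)>0$, let $Q_Z=L_{\cY Z}L_Z^{-1}L_{Z\cY}$ be the approximation of $L$ with pseudo-inputs $Z$, as in \cite{BaTi15}. Since $H(Z)=\diag(1_{x\in Z})-M^{-1}$, Woodbury's formula gives
\begin{equation}
H(Z)^{-1}=M_{\cY Z}L_Z^{-1}M_{Z\cY}-M.
\label{e:woodbury}
\end{equation}

Write $H=H(Y)$. For $B\subset\cY$, the matrix $H_B$ depends only on $Y\cap B$ and is almost surely invertible. Define
$$
K^B=K_{B^c}-K_{B^cB}H_B^{-1}K_{BB^c}.
$$
By \eqref{e:likelihood} and Schur's determinant formula, the law of $Y\setminus B$ given $Y\cap B$ is the DPP of kernel $K^B$. Schur complements can be taken in stages, so $(K^B)^G=K^{B\cup G}$ for disjoint $B$ and $G$. The $B^c$ block of \eqref{e:woodbury} at $Z=Y\cap B$ reads
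\begin{equation}
(I-K^B)^{-1}=I+(L-Q_{Y\cap B})_{B^c}.
\label{e:conditionalL}
\end{equation}
As $0\preceq L-Q_Z\preceq L$, the kernel $K^B$ satisfies \eqref{e:gap} with the same $\delta$. Also $(K^B)^2\preceq K^B\preceq L_{B^c}\preceq K_{B^c}/\delta$, whence, almost surely,
\begin{equation}
\F{K^B_{ST}}^2\leq \delta^{-1}\tr K_S\qquad\text{for all } S,T\subset B^c.
\label{e:apriori}
\end{equation}

\subsection{A screening inequality}

The residual $L-Q_Y$ is the covariance of a Gaussian process of kernel $L$, given its values on $Y$. It involves the inverse of $L_Y$, which can be arbitrarily ill-conditioned. The next result shows that it is nevertheless about as localized as $K$.

\begin{theo}
\label{t:screening}
Assume \eqref{e:gap}. Let $w:\cY^2\to[0,\infty)$ be symmetric, with $w(x,y)\leq\kappa\,[w(x,z)+w(z,y)]$ for all $x,y,z$. Write $\Vert A\Vert_w^2=\sum_{x,y}w(x,y)\vert A_{xy}\vert^2$. Then
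\begin{equation}
\E(L-Q_Y)=K\qquad\text{and}\qquad \E\Vert L-Q_Y\Vert_w^2\leq\delta^{-2\kappa}\Vert K\Vert_w^2.
\label{e:screening}
\end{equation}
Moreover, for every $B\subset\cY$,
\begin{equation}
K^B=\E\big[(L-Q_Y)_{B^c}\,\big\vert\, Y\cap B\big]\qquad\text{and}\qquad \E\Vert K^B\Vert_w^2\leq\delta^{-2\kappa}\Vert K\Vert_w^2.
\label{e:screeningB}
\end{equation}
\end{theo}

The identity in \eqref{e:screening} is known \cite{FSS20,MDK20}; the inequality is the new part. It is an equality when $n=1$, $K=1-\delta$, $w=1$ and $\kappa=1/2$. The proof reveals the points of $Y$ at independent uniform times, as in the negative-fields localization of \cite{ChEl22}. The residual then jumps as in randomly pivoted Cholesky \cite{CETW22}.

\begin{proof}
For $s\in[0,1]$, let $A_s=K(I-sK)^{-1}$, so that $A_0=K$, $A_1=L$ and $\partial_sA_s=A_s^2$. All the $A_s$ have the same null space. Hence the sets $Z$ for which $(A_s)_Z$ is invertible do not depend on $s$, and sums over $Z$ below run over these sets. Put
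$$
p_s(Z)=s^{\vert Z\vert}\det(I-sK)\det (A_s)_Z,\qquad
R_s^Z=A_s-(A_s)_{\cY Z}(A_s)_Z^{-1}(A_s)_{Z\cY}.
$$
Thus $p_s$ is the law of the DPP of kernel $sK$. Abbreviate $A=A_s$ and $R=R_s^Z$. With $\Pi=I-A_{\cY Z}A_Z^{-1}I_{Z\cY}$, we have $R=\Pi A$, and differentiation gives, for $s>0$,
\begin{equation}
\partial_sR=\Pi A^2\Pi^*=R^2,\qquad
\partial_s\log p_s(Z)=\frac{\vert Z\vert}{s}-\tr A+\tr\big(A_Z^{-1}(A^2)_Z\big)=\frac{\vert Z\vert}{s}-\tr R.
\label{e:drift}
\end{equation}
The matrix $A_{Z\cup\{z\}}$, for $z\notin Z$, is invertible exactly when $R_{zz}>0$. In that case,
\begin{equation}
p_s(Z\cup\{z\})=s\,p_s(Z)R_{zz},\qquad R_s^{Z\cup\{z\}}=R-J_z,\qquad J_z=R_{\cY z}R_{z\cY}/R_{zz}.
\label{e:jump}
\end{equation}
Sums over $z$ below are restricted to $R_{zz}>0$. The other rows of $R\succeq0$ vanish, so $\sum_zR_{zz}J_z=R^2$.

Let $f$ be a smooth function on Hermitian matrices, and $\Phi(s)=\sum_Zp_s(Z)f(R_s^Z)$. Then $\Phi(0)=f(K)$ and $\Phi(1)=\E f(L-Q_Y)$. By \eqref{e:jump},
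$$
\sum_Z\frac{\vert Z\vert}{s}p_s(Z)f(R)=\sum_Zp_s(Z)\sum_zR_{zz}f(R-J_z).
$$
Combining this with \eqref{e:drift}, we get
$$
\Phi'(s)=\sum_Zp_s(Z)\sum_zR_{zz}\big[f(R-J_z)-f(R)+Df(R)[J_z]\big].
$$
For linear $f$ the bracket vanishes, which proves the identity in \eqref{e:screening}. For $f=\Vert\cdot\Vert_w^2$, the bracket equals $\Vert J_z\Vert_w^2$, and
\begin{align*}
R_{zz}\Vert J_z\Vert_w^2
&=\sum_{x,y}w(x,y)\frac{\vert R_{xz}\vert^2\vert R_{yz}\vert^2}{R_{zz}}\\
&\leq 2\kappa\,\frac{(R^2)_{zz}}{R_{zz}}\sum_xw(x,z)\vert R_{xz}\vert^2
\leq2\kappa\Vert R\Vert\sum_xw(x,z)\vert R_{xz}\vert^2.
\end{align*}
The last step uses $R^2\preceq\Vert R\Vert R$, and this is where the small denominators disappear. Summing over $z$ and using $\Vert R\Vert\leq\Vert A_s\Vert$, we obtain $\Phi'(s)\leq2\kappa\Vert A_s\Vert\Phi(s)$. Since
$$
\int_0^1\Vert A_s\Vert\,ds\leq\int_0^1\frac{1-\delta}{1-s(1-\delta)}\,ds=\log\frac1\delta,
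$$
Gr\"onwall's lemma yields \eqref{e:screening}.

Finally, apply the identity in \eqref{e:screening} to the conditional DPP. By \eqref{e:conditionalL}, its $L$-kernel is $(L-Q_{Y\cap B})_{B^c}$, whose residual at $Y\setminus B$ is $(L-Q_Y)_{B^c}$. This is the first part of \eqref{e:screeningB}. The second part follows from Jensen's inequality.
\end{proof}

\subsection{Three auxiliary estimates}

For disjoint sets $S,T,B$, let $\MI(S;T\,\vert\, B)$ be the mutual information of $Y\cap S$ and $Y\cap T$ given $Y\cap B$. Total variation distances take values in $[0,1]$.

\begin{lemma}
\label{l:tools}
Assume \eqref{e:gap}.
\begin{enumerate}
\item[(a)] For deterministic matrices $U,V$, we have $\E\F{U^*H^{-1}V}\leq2\delta^{-1}\F{U}\F{V}$. In particular, if $B,G$ are disjoint and $S,T\subset(B\cup G)^c$,
\begin{equation}
\E\big[\F{K^{B\cup G}_{ST}-K^B_{ST}}\,\big\vert\,Y\cap B\big]\leq2\delta^{-1}\F{K^B_{SG}}\F{K^B_{GT}}.
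\label{e:oneStep}
\end{equation}
\item[(b)] For disjoint $S,T,B$, we have $\MI(S;T\,\vert\,B)\leq\delta^{-2}\,\E\F{K^B_{ST}}^2$.
\item[(c)] If $K'$ also satisfies \eqref{e:gap} and $P'$ is the law of its DPP, then $\TV(P,P')\leq\delta^{-1}\Vert K-K'\Vert_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Differentiate $\det(M+tvv^*)=\sum_Z\det(L+tvv^*)_Z$ at $t=0$. Every term has a nonnegative derivative. Dropping those with $\det L_Z=0$ gives $\E\,v_Y^*L_Y^{-1}v_Y\leq v^*M^{-1}v$, a bound also found in \cite{MDK20}. Taking $v=Mu$ shows that $N=M_{\cY Y}L_Y^{-1}M_{Y\cY}\succeq0$ satisfies $\E N\preceq M$. Now $\F{U^*NV}^2\leq\tr(U^*NU)\tr(V^*NV)$, so Cauchy--Schwarz gives $\E\F{U^*NV}\leq\delta^{-1}\F U\F V$. We conclude with $H^{-1}=N-M$. For \eqref{e:oneStep}, apply this bound to the DPP of kernel $(K^B)_G$.

(b) By conditioning and restricting, we may take $B=\emptyset$ and $\cY=S\cup T$. Fischer's inequality $\det L_Z\leq\det L_{Z\cap S}\det L_{Z\cap T}$ shows that $P$ is at most $\gamma$ times a product law, where
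$$
\gamma=\frac{\det M_S\det M_T}{\det M}=\det\big(M_S(I-K_S)\big).
$$
The mutual information is the smallest relative entropy of $P$ with respect to a product law, so it is at most $\log\gamma$. Two blocks of the identity $M(I-K)=I$ give
$$
M_S(I-K_S)=I+M_{ST}K_{TS},\qquad M_{ST}=M_SK_{ST}(I-K_T)^{-1}.
$$
The eigenvalues of $M_S(I-K_S)$ are positive, so $\log\gamma\leq\tr(M_{ST}K_{TS})\leq\delta^{-2}\F{K_{ST}}^2$.

(c) Let $P_t$ and $H_t$ correspond to $K+t(K'-K)$, for $0<t<1$. The polynomial $t\mapsto P_t(Z)$ is nonnegative, so its derivative vanishes at its zeros. Elsewhere the derivative is $P_t(Z)\tr(H_t(Z)^{-1}(K'-K))$. Expanding $K'-K$ in its eigenvectors and using (a), we get $\sum_Z\vert\partial_tP_t(Z)\vert\leq2\delta^{-1}\Vert K-K'\Vert_1$. It remains to integrate in $t$.
\end{proof}

\subsection{An approximate Markov property}

We now place the items in $\mathbb{R}^d$ and group them by unit cube. Formally, $\cY$ is partitioned into \emph{cells} $\cY_i$, $i\in\mathbb{Z}^d$, and the distance between cells is the sup norm $\vert i-j\vert$. We say that $K$ is \emph{short-range} if, for some $a,b,\alpha>0$ and all $i,j$,
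\begin{equation}
\tr K_{\cY_i}\leq a,\qquad\F{K_{\cY_i\cY_j}}\leq a\,e^{-b\vert i-j\vert^\alpha}.
\label{e:decay}
\end{equation}
The number of items per cell is not restricted here. Set
$$
\psi(r)=\begin{cases}r^\alpha&\text{if }\alpha<1,\\ r/\log(e+r)&\text{if }\alpha=1,\\ r&\text{if }\alpha>1.\end{cases}
$$
From now on, $c$, $C$ and the constants implied by $\lesssim$ and $O(\cdot)$ are positive and, unless stated otherwise, depend only on $a,b,\alpha,\delta,d$.

\begin{theo}
\label{t:markov}
Assume \eqref{e:gap} and \eqref{e:decay}, and let $r\geq1$. Let $S,T,B\subset\cY$ be disjoint, with $S$ inside one cell and $T$ inside the cells at distance at least $r$ from it. Then
$$
\E\F{K^B_{ST}}^2\leq Ce^{-c\psi(r)}\qquad\text{and}\qquad\MI(S;T\,\vert\,B)\leq Ce^{-c\psi(r)}.
$$
\end{theo}

For $\alpha\neq1$, the rate $\psi$ in the first bound is optimal. When $\alpha<1$, take $B=\emptyset$. When $\alpha>1$, take $K$ tridiagonal on $\{0,\dots,r\}$, with $1/2$ on the diagonal and $1/8$ next to it, and $B=\{1,\dots,r-1\}$. Then $\vert K^B_{0r}\vert=8^{-r}/\vert\det H_B\vert$, whose mean is $2^{r-1}8^{-r}$.

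The proof is an induction on scales, modelled on those used for Anderson localization \cite{FrSp83,ASFH01}. Such inductions need an initial estimate, which usually comes from a small parameter. Here Theorem~\ref{t:screening} supplies it at every intensity.

\begin{proof}
For real $r\geq1$, let $\beta(r)$ be the largest value of $\E\F{K^B_{ST}}$ over $\vert i-j\vert\geq r$, $S\subset\cY_i$, $T\subset\cY_j$ and $B\subset(S\cup T)^c$. The function $\beta$ is nonincreasing, and $\beta\lesssim1$ by \eqref{e:apriori}.

\medskip\noindent\emph{Step 1: polynomial decay.} Fix such $i,j,S,T,B$. For $x\in\cY_l$, let $\varphi(x)=(1-\vert l-i\vert/r)_+$. The weight $w(x,y)=\vert\varphi(x)-\varphi(y)\vert^k$, with $k=5d+2$, satisfies the assumption of Theorem~\ref{t:screening} with $\kappa=2^{k-1}$. It equals $1$ on $S\times T$, and vanishes unless $x$ or $y$ lies within distance $r$ of cell $i$. Hence
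$$
\E\F{K^B_{ST}}^2\leq\delta^{-2^k}\Vert K\Vert_w^2\lesssim r^d\sum_{l\in\mathbb{Z}^d}(\vert l\vert/r)^ke^{-2b\vert l\vert^\alpha}\lesssim r^{-4d-2},
$$
and therefore
\begin{equation}
\beta(r)\lesssim r^{-2d-1}.
\label{e:initial}
\end{equation}

\medskip\noindent\emph{Step 2: doubling the scale.} Let $\lambda=2^{1/\alpha}$. We claim that there is a constant $C_1\geq1$ such that, for $r\geq1$ and $0<g\leq\lambda r$,
\begin{equation}
\beta(2r+g)\leq C_1r^{2d}\big(\beta(r)^2+t\big),\qquad t=e^{-bg^\alpha/2}.
\label{e:doubling}
\end{equation}
Take $\vert i-j\vert\geq2r+g$, and $S,T,B$ as above. Split $B$ into $B_1$, $G$ and $B_2$, according to whether the distance to cell $i$ lies in $[0,r)$, $[r,r+g]$ or $(r+g,\infty)$. Write $K'=K^{B_1\cup B_2}$.

We use two bounds repeatedly. The set $S\cup B_1\cup G\cup T$ meets $O(r^d)$ cells. So by \eqref{e:apriori}, any block of any conditional kernel whose rows or columns lie in this set has Frobenius norm $O(r^{d/2})$. Next, $S\cup B_1$ and $T\cup B_2$ are more than $g$ apart, so \eqref{e:decay} gives
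\begin{equation}
\F{K_{S\cup B_1,\,T\cup B_2}}\lesssim r^{d/2}t.
\label{e:coupling}
\end{equation}

Condition first on $B_1$. By \eqref{e:oneStep} and \eqref{e:coupling}, $\E\F{K^{B_1}_{S,\,T\cup B_2}}\lesssim r^dt$. Conditioning next on $B_2$,
$$
\E\F{K'_{S,\,G\cup T}-K^{B_1}_{S,\,G\cup T}}\lesssim\E\big[\F{K^{B_1}_{SB_2}}\F{K^{B_1}_{B_2,\,G\cup T}}\big]\lesssim r^{3d/2}t.
$$
Conditioning in the opposite order gives $\E\F{K^{B_2}_{B_1T}}\lesssim r^dt$, and then
$$
\E\F{K'_{GT}-K^{B_2}_{GT}}\lesssim\E\big[\F{K^{B_2}_{GB_1}}\F{K^{B_2}_{B_1T}}\big]\lesssim r^{3d/2}t.
$$
In particular $\E\F{K'_{ST}}\lesssim r^{3d/2}t$. We condition on $G$ last. By \eqref{e:oneStep} and the last two displays,
\begin{align*}
\E\F{K^B_{ST}}&\lesssim\E\F{K'_{ST}}+\E\big[\F{K'_{SG}}\F{K'_{GT}}\big]\\
&\lesssim r^{2d}t+\E\big[\F{K^{B_1}_{SG}}\F{K^{B_2}_{GT}}\big].
\end{align*}
The two factors in the last expectation are functions of $Y\cap B_1$ and of $Y\cap B_2$, and their product is $O(r^d)$. By Lemma~\ref{l:tools}(b), \eqref{e:coupling} and Pinsker's inequality, the joint law of these two sets is within $O(r^{d/2}t)$ of the product of its marginals in total variation. Thus
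$$
\E\big[\F{K^{B_1}_{SG}}\F{K^{B_2}_{GT}}\big]\leq\E\F{K^{B_1}_{SG}}\;\E\F{K^{B_2}_{GT}}+O(r^{3d/2}t).
$$
The set $G$ meets $O(r^d)$ cells, all at distance at least $r$ from both $i$ and $j$. Each expectation on the right is therefore $O(r^d\beta(r))$, which proves \eqref{e:doubling}.

\medskip\noindent\emph{Step 3: iteration.} Let $C_2=2(2+\lambda)^{2d}C_1$ and $u(r)=C_2r^{2d}\beta(r)$. Since $2r+g\leq(2+\lambda)r$, \eqref{e:doubling} implies
$$
u(2r+g)\leq\tfrac12u(r)^2+\tfrac12C_2^2r^{4d}e^{-bg^\alpha/2}.
$$
Given $r_0\geq1$, define $g_k=\lambda^kr_0$ and $r_{k+1}=2r_k+g_k$. Then $g_k\leq\lambda r_k$ and $r_k\leq(2+\lambda)^kr_0$. By \eqref{e:initial}, we can choose $r_0$, depending only on $a,b,\alpha,\delta,d$, so large that $u(r_0)\leq e^{-1}$ and
$$
C_2^2\big((2+\lambda)^kr_0\big)^{4d}\exp\big(-b\,r_0^\alpha\,2^{k-1}\big)\leq\exp(-2^{k+1})\qquad\text{for all }k\geq0.
$$
By induction, $\beta(r_k)\leq u(r_k)\leq\exp(-2^k)$. On the other hand,
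$$
r_k=2^kr_0\Big(1+\frac12\sum_{l=0}^{k-1}(\lambda/2)^l\Big)
$$
is $O(2^{k/\alpha})$ if $\alpha<1$, $O((k+1)2^k)$ if $\alpha=1$, and $O(2^k)$ if $\alpha>1$. In each case $\psi(r_{k+1})\lesssim2^k$. As $\beta$ and $\psi$ are monotone, $\beta(r)\leq Ce^{-c\psi(r)}$ for all $r\geq1$.

Finally, let $T$ be as in the statement. Splitting it into cells and using \eqref{e:apriori},
$$
\E\F{K^B_{ST}}^2\leq\sqrt{a/\delta}\sum_{\vert l\vert\geq r}\beta(\vert l\vert)\lesssim e^{-c\psi(r)/2}.
$$
Lemma~\ref{l:tools}(b) then bounds the mutual information.
\end{proof}

\section{Learning and sampling a DPP using local bounds}
\label{s:learning}

In this section, $n\geq2$, the kernel satisfies \eqref{e:gap} and \eqref{e:decay}, and \emph{each cell holds at most $a$ items}. Costs are counted in operations on real numbers. Evaluating the kernel once, looking up a cell, and drawing a uniform variable each count as one operation.

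\subsection{Local bounds on the likelihood}
\label{s:bounds}

Fix an integer $r\geq1$, and number the items in any order. Let $B_j$ be the set of items $l<j$ whose cell is within distance $r$ of the cell of $j$, and let $T_j$ be the set of the other items $l<j$. For $Z\subset\cY$, let
$$
\pi_j=\P\big(j\in Y\,\big\vert\,Y\cap B_j=Z\cap B_j\big),\qquad q_r(Z)=\prod_{j\in Z}\pi_j\prod_{j\notin Z}(1-\pi_j),
$$
with $\pi_j=0$ if the conditioning event has probability zero. Then $q_r$ is a probability distribution. The chain rule and Theorem~\ref{t:markov} give
\begin{equation}
\KL(P\,\Vert\,q_r)=\sum_{j=1}^n\MI(\{j\};T_j\,\vert\,B_j)\leq Cne^{-c\psi(r)}.
\label{e:KL}
\end{equation}

This is an average guarantee. For exact inference, we also want bounds that can be checked on the data at hand. Let now $H=H(Z)$, let $e_j$ be the $j$th basis vector, and define
$$
u_j=e_j-H_{B_j}^{-1}K_{B_j\,j},\qquad h_j=\pi_j-1_{j\notin Z},\qquad v_j=\big((Hu_j)_l\big)_{l<j},
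$$
where vectors are padded with zeros. The vector $v_j$ vanishes on $B_j$, and its entry at $l\in T_j$ is the value of $K^{B_j}_{lj}$ at $Y=Z$. Also $u_j^*Hu_j=h_j$ and $q_r(Z)=\prod_j\vert h_j\vert$.

We avoid computing the distant entries of $v_j$. Consider the block of $K$ between the items within distance $r$ of $j$ and those beyond distance $2r$. By \eqref{e:decay}, its Frobenius norm is at most
$$
t_r=C_0e^{-br^\alpha/2},\qquad C_0^2=a^2\sum_{l\in\mathbb{Z}^d}(2\vert l\vert+1)^de^{-b\vert l\vert^\alpha}.
$$
So $\Vert v_j\Vert^2\leq\nu_j$, where $\nu_j$ is $t_r^2\Vert u_j\Vert^2$ plus the sum of $\vert(v_j)_l\vert^2$ over the items $l$ within distance $2r$ of $j$. Set
$$
\Delta_r(Z)=2\bigg(\sum_{j=1}^n\frac{\Vert u_j\Vert^2}{\vert h_j\vert}\bigg)\bigg(\sum_{j=1}^n\frac{\nu_j}{\vert h_j\vert}\bigg),
$$
and $\Delta_r(Z)=\infty$ if some $H_{B_j}$ is singular or some $h_j$ is zero. Computing $q_r(Z)$ and $\Delta_r(Z)$ takes one linear solve of size $O(r^d)$ per item, hence $O(nr^{3d})$ operations.

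\begin{prop}
\label{p:bounds}
For every $Z\subset\cY$ such that $\Delta_r(Z)\leq1/4$,
\begin{equation}
e^{-\Delta_r(Z)}\,q_r(Z)\leq P(Z)\leq e^{\Delta_r(Z)}\,q_r(Z).
\label{e:bounds}
\end{equation}
\end{prop}

\begin{proof}
The matrix $U$ with columns $u_j$ is upper triangular with unit diagonal, so $P(Z)=\vert\det U^*HU\vert$. Write $U^*HU=\diag(h_j)+X$. The matrix $X$ is Hermitian with zero diagonal. For $l<j$, we have $X_{lj}=u_l^*v_j$, because $u_l$ is supported on $\{1,\dots,l\}$. Hence
$$
P(Z)=q_r(Z)\,\vert\det(I+F)\vert,\qquad F_{lj}=\frac{\operatorname{sign}(h_l)\,X_{lj}}{\sqrt{\vert h_lh_j\vert}}.
$$
We have $\tr F=0$, and $\F F^2\leq\Delta_r(Z)\leq1/4$ by Cauchy--Schwarz. Since $\vert\tr F^k\vert\leq\F F^k$ for $k\geq2$,
$$
\big\vert\log\vert\det(I+F)\vert\big\vert\leq\sum_{k\geq2}\frac{\F F^k}{k}\leq\F F^2\leq\Delta_r(Z),
$$
which is \eqref{e:bounds}.
\end{proof}

\begin{theo}
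\label{t:likelihood}
Under the assumptions of this section, there is a constant $C_*$ with the following property. For $0<\varepsilon\leq1/4$, let $r$ be the least integer with $\psi(r)\geq C_*\log(n/\varepsilon)$. Then $\TV(P,q_r)\leq\varepsilon$, and $\Delta_r(Y)\leq\varepsilon$ with probability at least $1-\varepsilon$ when $Y\sim P$. On that event, $\log P(Y)$ is determined with a certified error of at most $\varepsilon$, in $O(nr^{3d})=n\,\mathrm{polylog}(n/\varepsilon)$ operations. For $\alpha>1$, the cost is $O(n\log^{3d}(n/\varepsilon))$.
\end{theo}

\begin{proof}
The first claim follows from \eqref{e:KL} and Pinsker's inequality. For the second, take $Z=Y$. Lemma~\ref{l:tools}(a), applied to $K_{B_j}$ with $U=I$, gives $\E\Vert u_j\Vert\lesssim\sqrt n$. The number $\vert h_j\vert$ is the conditional probability of the observed value of a binary variable, so $\E\vert h_j\vert^{-1}\leq2$. Theorem~\ref{t:markov} gives $\E\Vert v_j\Vert^2\lesssim e^{-c\psi(r)}$. By Markov's inequality and a union bound, with probability at least $1-\varepsilon$ we have, for all $j$,
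$$
\Vert u_j\Vert\lesssim n^{3/2}/\varepsilon,\qquad\vert h_j\vert^{-1}\lesssim n/\varepsilon,\qquad\Vert v_j\Vert^2\lesssim(n/\varepsilon)e^{-c\psi(r)}.
$$
Since $\nu_j\leq\Vert v_j\Vert^2+t_r^2\Vert u_j\Vert^2$ and $\psi(r)\leq r^\alpha$, it follows that $\Delta_r(Y)\lesssim n^{10}\varepsilon^{-6}e^{-c\psi(r)}$. This is at most $\varepsilon$ when $C_*$ is large enough.
\end{proof}

\subsection{Exact sampling}

Sampling from $q_r$ is immediate. To remove the remaining error, we use the retrospective idea \cite{Dev86} that \cite{AFAT14,BaTi15} apply to acceptance ratios: bounds on a probability usually suffice to compare it with a uniform variable.

\begin{theo}
\label{t:sampling}
Under the assumptions of this section, one can sample exactly from $P$ in $n\,\mathrm{polylog}(n)$ operations in expectation. For $\alpha>1$, the expected cost is $O(n\log^{3d}n)$.
\end{theo}

\begin{proof}
Draw independent uniform variables $\xi_1,\dots,\xi_n$ on $[0,1]$. The sequential sampler \cite{LGD20,Pou19} includes $j$ when $\xi_j<p_j$, where $p_j$ is the conditional probability of $j\in Y$ given all earlier decisions. It returns an exact sample $Y(\xi)$ in $O(n^3)$ operations. We compute the same set faster.

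Take $\varepsilon=n^{-4}$ and $r$ as in Theorem~\ref{t:likelihood}. Let $\Delta^{(j)}$ be $\Delta_r$ with both sums stopped at $j$. It is nondecreasing in $j$, and it is the quantity $\Delta_r$ for the DPP restricted to $\{1,\dots,j\}$. At step $j$, tentatively include $j$ if and only if $\xi_j<\pi_j$, and update $\Delta^{(j)}$. Confirm the decision if $\Delta^{(j)}\leq\varepsilon$ and $\vert\xi_j-\pi_j\vert>3\varepsilon$. Otherwise, stop and run the sequential sampler with the same $\xi$.

Suppose that $\Delta^{(j)}\leq\varepsilon$. Proposition~\ref{p:bounds}, applied to the first $j$ and the first $j-1$ items, shows that the conditional probability of the $j$th decision is within a factor $e^{2\varepsilon}$ of $\vert h_j\vert$. Hence
\begin{equation}
\vert p_j-\pi_j\vert\leq e^{2\varepsilon}-1\leq3\varepsilon.
\label{e:pivot}
\end{equation}
Every confirmed decision thus agrees with the sequential sampler, and the output is always $Y(\xi)$.

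Now assume that $\Delta_r(Y(\xi))\leq\varepsilon$ and that $\vert\xi_j-p_j\vert>6\varepsilon$ for all $j$. Then \eqref{e:pivot} holds along $Y(\xi)$, and by induction on $j$ every tentative decision is correct and confirmed. As $p_j$ is independent of $\xi_j$, this assumption fails with probability at most $\varepsilon+12n\varepsilon\leq13n^{-3}$. The expected cost is therefore $O(nr^{3d})$.
\end{proof}

\subsection{Markov chain Monte Carlo inference}
\label{s:MCMC}

Consider a family $K_\theta$ that satisfies the assumptions of this section with common constants, and a prior $\varpi$ on $\theta$. The simplest option is to run Metropolis--Hastings with $q_{r,\theta}$ in place of $P_\theta$, at a cost of $O(nr^{3d})$ per iteration. The data are not drawn from the values of $\theta$ that the chain visits, but the posterior is still accurate. To see it, note that for two laws $P,Q$ of a pair $(X_1,X_2)$,
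\begin{equation}
\E_P\TV\big(P(\cdot\,\vert X_1),Q(\cdot\,\vert X_1)\big)\leq2\TV(P,Q).
\label{e:conditionalTV}
\end{equation}
Indeed, the left side is the distance from $P$ to the law that draws $X_1$ from $P$ and $X_2$ from $Q(\cdot\,\vert X_1)$, and that law is within $\TV(P,Q)$ of $Q$.

\begin{coro}
\label{c:posterior}
Take $r$ as in Theorem~\ref{t:likelihood}, and let $D(Y)$ be the total variation distance between the posteriors built from $P_\theta$ and from $q_{r,\theta}$. Then $\int\E_\theta D\,d\varpi(\theta)\leq2\varepsilon$. For every $\theta_0$ and $\eta>0$,
$$
\E_{\theta_0}D\leq\eta+\frac{2\varepsilon}{\varpi\{\theta:\Vert K_\theta-K_{\theta_0}\Vert_1\leq\delta\eta\}}.
$$
\end{coro}

\begin{proof}
The two joint laws of $(Y,\theta)$ are within $\varepsilon$, so \eqref{e:conditionalTV} gives the first claim. For $\theta$ in the displayed set, Lemma~\ref{l:tools}(c) gives $\E_{\theta_0}D\leq\eta+\E_\theta D$. Average over that set.
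\end{proof}

If the prior mass in the denominator is at least a fixed power of $\eta/n$, an expected error of $2\eta$ thus costs $n\,\mathrm{polylog}(n/\eta)$ per iteration.

The chain can also be made exact. As in \cite{AFAT14,BaTi15}, one compares a uniform variable with the bounds that \eqref{e:bounds} gives on the acceptance probability. When they are unavailable or do not decide, one computes \eqref{e:likelihood} in $O(n^3)$ operations. We can bound the cost for local proposals. Suppose that $\theta\sim\varpi$ and $Y\sim P_\theta$, which describes the chain at stationarity for data from the Bayesian model. Suppose also that the proposal $\theta'$ is independent of $Y$ given $\theta$, and always satisfies $\sum_ZP_\theta(Z)^2/P_{\theta'}(Z)\leq n^\gamma$ for a fixed $\gamma$. Take $\varepsilon=n^{-6-\gamma}$. By Theorem~\ref{t:likelihood} and Cauchy--Schwarz, the dense computation is needed with probability at most $\sqrt{n^\gamma\varepsilon}+O(\varepsilon)=O(n^{-3})$. An exact iteration then costs $n\,\mathrm{polylog}(n)$ operations in expectation.

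\subsection{Approximate local factors}
\label{s:approximate}

The factors of $q_r$ need not be exact. Let $P_j$ be the law of $Y\cap(B_j\cup\{j\})$, and let $\tilde P_j$ be an approximation to it. Let $\tilde q_r$ be the product of the conditional laws of item $j$ given $B_j$ under the $\tilde P_j$. Then
\begin{equation}
\TV(P,\tilde q_r)\leq Cne^{-c\psi(r)}+2\sum_{j=1}^n\TV(P_j,\tilde P_j).
\label{e:robust}
\end{equation}
Indeed, coupling the decisions one at a time bounds the left side by the sum over $j$ of the mean distance, under $P$, between the two laws of the $j$th decision given the past. Insert the conditional law under $P_j$ between these two. Pinsker's inequality and \eqref{e:conditionalTV} bound the $j$th term by $(\MI(\{j\};T_j\,\vert\,B_j)/2)^{1/2}+2\TV(P_j,\tilde P_j)$, and Theorem~\ref{t:markov} applies. Appendix~\ref{a:L} uses \eqref{e:robust} to treat models that parametrize $L$.

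\section{The case of continuous DPPs}
\label{s:continuous}

\subsection{Definition and Markov property}

Let the window $W$ be a union of $n$ cells $W_i=i+[0,1)^d$, with $i\in\mathbb{Z}^d$, and let $\mu$ be a finite measure on $W$. Let $K$ be a continuous, Hermitian, positive semidefinite kernel on $\mathbb{R}^d$, and $\cK$ the associated trace-class operator on $L^2(\mu)$. Assumptions \eqref{e:gap} and \eqref{e:decay} become
\begin{equation}
\Vert\cK\Vert\leq1-\delta,\qquad\int_{W_i}K(x,x)\,d\mu(x)\leq a,\qquad\Vert K\Vert_{L^2(W_i\times W_j,\,\mu\otimes\mu)}\leq a\,e^{-b\vert i-j\vert^\alpha}.
\label{e:continuousAssumption}
\end{equation}
For Lebesgue measure, they hold uniformly in $W$ for the Gaussian and Whittle--Mat\'ern models of \cite{LMR15}, at every intensity below the maximal one.

For a union of cells $D$, let $\cK_D$ be the compression of $\cK$ to $L^2(D,\mu)$. The restriction $Y\cap D$ of the DPP has Janossy density \cite{ShTa03a}
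\begin{equation}
p_D(x_1,\dots,x_k)=\det(I-\cK_D)\,\det\big[L^D(x_u,x_v)\big]_{u,v\leq k}
\label{e:janossy}
\end{equation}
with respect to $\sum_k\mu^{\otimes k}/k!$, where
\begin{equation}
L^D(x,y)=K(x,y)+\int_DK(x,z)\big[(I-\cK_D)^{-1}K(\cdot,y)\big](z)\,d\mu(z).
\label{e:resolvent}
\end{equation}
Order the cells arbitrarily, and let $B_i$ be the union of the cells that precede $W_i$ and are within distance $r$ of it. Define the probability density
$$
q_r(Z)=\prod_i\frac{p_{B_i\cup W_i}\big(Z\cap(B_i\cup W_i)\big)}{p_{B_i}(Z\cap B_i)},
$$
where a factor with zero denominator is replaced by the indicator of $Z\cap W_i=\emptyset$.

\begin{theo}
\label{t:continuous}
Assume \eqref{e:continuousAssumption}, and let $r\geq1$. Let $S$ be a cell, and let $B,T$ be unions of cells, with $S,B,T$ disjoint and all cells of $T$ at distance at least $r$ from $S$. Then $\MI(S;T\,\vert\,B)\leq Ce^{-c\psi(r)}$. Consequently, $\KL(P\,\Vert\,q_r)\leq Cne^{-c\psi(r)}$.
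\end{theo}

\begin{proof}
Divide the cells into cubes of side $2^{-k}$, and discard those of measure zero. Let $K^{(k)}$ be obtained by averaging $K$ with respect to $\mu\otimes\mu$ over each pair of small cubes. Its operator is the compression of $\cK$ to piecewise constant functions. Comparing correlation functions shows that its DPP can be drawn in two stages. First draw a set of small cubes from the finite DPP with kernel $\langle1_A,\cK1_{A'}\rangle/\sqrt{\mu(A)\mu(A')}$. Then put one point in each selected cube $A$, independently, with law $\mu(\cdot\,\vert A)$. The second stage does not change the mutual information. Compression does not increase norms or traces, so the finite kernel satisfies \eqref{e:gap} and \eqref{e:decay}. Theorem~\ref{t:markov} thus gives the bound for $K^{(k)}$, uniformly in $k$.

Now $K^{(k)}\to K$ uniformly. The kernels \eqref{e:resolvent} therefore converge uniformly. The determinants $\det(I-\cK_D^{(k)})$ converge too, by Fredholm's series and Hadamard's inequality. So the densities \eqref{e:janossy} converge almost everywhere. Finally,
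$$
\MI(S;T\,\vert\,B)=\int_{\{p_B>0\}}\phi\Big(p_{S\cup B\cup T},\ \frac{p_{S\cup B}\,p_{B\cup T}}{p_B}\Big),\qquad\phi(s,t)=s\log\frac st-s+t,
$$
and $\phi$ is nonnegative and lower semicontinuous on $[0,\infty)^2$. Fatou's lemma gives the first claim, and the chain rule gives the second.
\end{proof}

This discretization only requires the kernel to be uniformly continuous on each $W_i\times W_j$. Compression does not increase the trace norm, so the same argument extends Lemma~\ref{l:tools}(c) to any two such kernels of norm at most $1-\delta$. Inequality \eqref{e:robust} also carries over, with cells in place of items.

\subsection{Local pseudo-inputs}
\label{s:pseudo}

Theorem~\ref{t:continuous} reduces the likelihood to $2n$ Fredholm problems on windows of diameter $O(r)$. We solve them with pseudo-inputs, with the difference from \cite{BaTi15} that each cell has its own. For each $i$, choose a set $\cZ_i\subset\mathbb{R}^d$ of $m$ points whose Gram matrix $K_{\cZ_i}$ is invertible. As in \cite{BaTi15}, we assume that the $m\times m$ matrices
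$$
\Psi_i=\int_{W_i}K(\cZ_i,x)K(x,\cZ_i)\,d\mu(x)
$$
are available. Let $f_i(x)=K_{\cZ_i}^{-1}K(\cZ_i,x)$, and define
\begin{gather*}
\tilde K(x,y)=f_i(x)^*K_{\cZ_i\cZ_j}f_j(y)\qquad\text{for }x\in W_i,\ y\in W_j,\\
\tau=\sum_i\Big[\int_{W_i}K(x,x)\,d\mu(x)-\tr\big(K_{\cZ_i}^{-1}\Psi_i\big)\Big].
\end{gather*}
Let $\tilde q_r$ be defined as $q_r$, with $\tilde K$ in place of $K$.

\begin{prop}
\label{p:pseudo}
Assume \eqref{e:continuousAssumption} and $4\sqrt{an\tau}\leq\delta$. Then $\tilde q_r$ is a probability density, and
$$
\TV(P,\tilde q_r)\leq Cne^{-c\psi(r)}+8\delta^{-1}n\sqrt{an\tau}.
$$
Given the $\Psi_i$, one can evaluate $\tilde q_r(Z)$ in $O(\vert Z\vert+nm^3r^{3d})$ operations.
\end{prop}

\begin{proof}
Write $K(x,y)=\langle k_x,k_y\rangle$ in the reproducing kernel Hilbert space of $K$. For $x\in W_i$, let $\tilde k_x$ be the orthogonal projection of $k_x$ on the span of $\{k_z:z\in\cZ_i\}$. Then $\tilde K(x,y)=\langle\tilde k_x,\tilde k_y\rangle$ and $\tau=\int\Vert k_x-\tilde k_x\Vert^2d\mu(x)$. Define $Vg=\int k_x\,g(x)\,d\mu(x)$, and $\tilde V$ likewise, so that $\cK=V^*V$ and $\tilde\cK=\tilde V^*\tilde V$. The Hilbert--Schmidt norms of $V$ and $\tilde V$ are at most $\sqrt{an}$, and that of $V-\tilde V$ is $\sqrt\tau$. Hence
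$$
\Vert\cK-\tilde\cK\Vert_1\leq2\sqrt{an\tau}\leq\delta/2.
$$
So $0\preceq\tilde\cK\preceq(1-\delta/2)I$, and $\tilde K$ defines a DPP $\tilde P$. Lemma~\ref{l:tools}(c), with $\delta/2$ in place of $\delta$, gives $\TV(P,\tilde P)\leq4\delta^{-1}\sqrt{an\tau}$. Applying \eqref{e:robust} to the marginals of $\tilde P$ proves the bound.

For the cost, let $D$ be a union of $O(r^d)$ cells. Let $G$ be the block matrix $(K_{\cZ_i\cZ_j})$ over these cells, and $\Gamma$ the block diagonal matrix with blocks $K_{\cZ_i}^{-1}\Psi_iK_{\cZ_i}^{-1}$. For $x\in W_i$, let $f(x)$ be the block vector with $f_i(x)$ in position $i$ and zeros elsewhere. Then $\tilde K(x,y)=f(x)^*Gf(y)$ and $\Gamma=\int_Dff^*d\mu$, so
$$
\det(I-\tilde\cK_D)=\det(I-\Gamma G),\qquad\tilde L^D(x,y)=f(x)^*G(I-\Gamma G)^{-1}f(y).
$$
These matrices have size $O(mr^d)$. The density \eqref{e:janossy} vanishes if the number of points exceeds that size, and otherwise costs $O(m^3r^{3d})$ operations.
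\end{proof}

By the last display, each factor of $\tilde q_r$ is the density of a DPP on $W_i$ whose $L$-kernel, a Schur complement of $\tilde L^{B_i\cup W_i}$, has rank at most $m$. Sampling from $\tilde q_r$ thus takes the same linear algebra, plus $n$ draws from DPPs of rank at most $m$ on a unit cube.

\section{The Gaussian DPP}
\label{s:gaussian}

We now take $K(x,y)=\rho\exp(-\Vert x-y\Vert^2/2\sigma^2)$, with $\mu$ the Lebesgue measure on $W$. Here $\rho$ is the intensity and $\sigma$ the range of repulsion. This is the interpretable parametrization that \cite{BaTi15} has to give up. The process exists on $\mathbb{R}^d$ if and only if $\rho(2\pi\sigma^2)^{d/2}\leq1$ \cite{LMR15}. The entries of $\Psi_i$ are products of Gaussian integrals over intervals, and we count an evaluation of the error function as one operation.

\begin{coro}
\label{c:gaussian}
Let $\Theta$ be a compact subset of $\{(\rho,\sigma)\in(0,\infty)^2:\rho(2\pi\sigma^2)^{d/2}<1\}$. Let $W$ be any union of $n$ cells, and $0<\varepsilon\leq1/4$. One can choose $r$ and the pseudo-inputs, independently of $\theta\in\Theta$, so that for all $\theta\in\Theta$:
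\begin{enumerate}
\item[(a)] $\TV(P_\theta,\tilde q_{r,\theta})\leq\varepsilon$;
\item[(b)] for $Y\sim P_\theta$, we have $\vert\log\tilde q_{r,\theta}(Y)-\log p_{W,\theta}(Y)\vert\leq\varepsilon$ with probability at least $1-\varepsilon$;
\item[(c)] $\tilde q_{r,\theta}(Z)$ is evaluated in $O(\vert Z\vert+n\log^{6d}(n/\varepsilon))$ operations.
\end{enumerate}
The implied constant depends only on $\Theta$ and $d$.
\end{coro}

\begin{proof}
Since $\Vert\cK\Vert\leq\rho(2\pi\sigma^2)^{d/2}$, assumption \eqref{e:continuousAssumption} holds uniformly on $\Theta$, with $\alpha=2$. Let $\cZ_i$ be a product grid in $W_i$ with $p$ distinct nodes per axis, so that $m=p^d$.

Suppose first that $d=1$ and $\rho=1$. The $p$th derivative of $x\mapsto k_x$ has squared norm $(2p-1)!!\,\sigma^{-2p}\leq(2/\sigma^2)^pp!$. The Lagrange interpolant of this map at the nodes takes values in the span of the $k_z$, $z\in\cZ_i$. By the Hermite--Genocchi formula, its error on the cell is at most the norm of the $p$th derivative divided by $p!$. Hence $\Vert k_x-\tilde k_x\Vert^2\leq(2/\sigma^2)^p/p!$.

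In general, $\Vert\tilde k_x\Vert^2/\rho$ is a product of $d$ one-dimensional factors in $[0,1]$. Therefore
$$
\tau\leq n\rho d\,(2/\sigma^2)^p/p!.
$$
By Proposition~\ref{p:pseudo}, some $p$ and $r$ of order $\log(n/\varepsilon)$ give $\TV(P_\theta,\tilde q_{r,\theta})\leq\varepsilon^2/4$. This proves (a) and (c). It also gives $\E_\theta\vert\tilde q_{r,\theta}(Y)/p_{W,\theta}(Y)-1\vert\leq\varepsilon^2/2$. By Markov's inequality, the ratio is within $\varepsilon/2$ of $1$ with probability at least $1-\varepsilon$, which implies (b).
\end{proof}

By (a), Corollary~\ref{c:posterior} holds for this model, with the same proof, for every prior on $\Theta$.

\section{Discussion}
\label{s:discussion}

A DPP with a short-range kernel of norm below one is an approximate Markov field, however ill-conditioned its Gram matrices are. For such models, parametrizing $K$ is no obstacle to likelihood-based inference. It is in fact the convenient choice, because the law on a small window only involves the restriction of $K$ to that window.

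The results have limits. Our constants are very large, since Step~1 of Theorem~\ref{t:markov} involves the factor $\delta^{-2^{5d+2}}$. The bounds \eqref{e:bounds} do not use them, so in practice one would double $r$ until $\Delta_r$ is small. We have not run experiments or analysed rounding errors. On continuous domains, the guarantees hold in total variation and in probability, without a certificate for each dataset. Theorem~\ref{t:continuous} covers Whittle--Mat\'ern kernels, but for them $\tau$ decays only polynomially in $m$, so near-linear cost would need a better local solver than Section~\ref{s:pseudo}. We do not know whether the logarithm in $\psi$ is needed for $\alpha=1$. Finally, the proofs rely on $\Vert K\Vert<1$ throughout, and say nothing about projection kernels or DPPs with a fixed number of points.

\appendix

\section{Models that parametrize $L$}
\label{a:L}

Suppose that a finite DPP is specified by a matrix $L\succeq0$ that satisfies \eqref{e:decay}. Decreasing $\alpha$ if necessary, assume $\alpha\leq1$. We show that $K=L(I+L)^{-1}$ satisfies \eqref{e:gap} and \eqref{e:decay}, with the same $\alpha$ and with other constants that depend only on $a,b,\alpha,d$. Theorem~\ref{t:markov} thus applies whatever the amplitude of $L$.

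Schur's test gives $\Vert L\Vert\leq a\sum_le^{-b\vert l\vert^\alpha}$, whence \eqref{e:gap}. The trace bound follows from $K\preceq L$. For the decay, we use the Combes--Thomas argument \cite{CoTh73}. Fix $i$, and let $\Lambda$ be the diagonal matrix equal to $e^{\eta\vert l-i\vert^\alpha}$ on $\cY_l$. Since $\vert\cdot\vert^\alpha$ is subadditive, Schur's test gives
$$
\Vert\Lambda L\Lambda^{-1}-L\Vert\leq a\sum_{l\in\mathbb{Z}^d}e^{-b\vert l\vert^\alpha}\big(e^{\eta\vert l\vert^\alpha}-1\big)\leq\frac12
$$
for a small enough $\eta\in(0,b)$. As $M\succeq I$, it follows that $\Vert\Lambda M^{-1}\Lambda^{-1}\Vert\leq2$. Thus $\F{\Lambda K_{\cY\cY_i}}\leq2\F{\Lambda L_{\cY\cY_i}}\lesssim1$, which gives $\F{K_{\cY_j\cY_i}}\lesssim e^{-\eta\vert i-j\vert^\alpha}$.

When each cell holds at most $a$ items, the local factors can be approximated from $L$ alone. Let $D=B_j\cup\{j\}$, let $E$ be the set of all items within distance $2r$ of $j$, and let $\tilde P_j$ be the DPP of kernel $\tilde K=I-((M_E)^{-1})_D$. This kernel satisfies \eqref{e:gap}. The $(E,D)$ block of $M(I-K)=I$ reads
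$$
(I-K)_{ED}=(M_E)^{-1}I_{ED}+(M_E)^{-1}L_{EE^c}K_{E^cD}.
$$
Hence $\Vert\tilde K-K_D\Vert_1\leq\vert D\vert^{1/2}\Vert L\Vert\,\F{K_{E^cD}}\lesssim e^{-cr^\alpha}$. By Lemma~\ref{l:tools}(c) and \eqref{e:robust}, $\TV(P,\tilde q_r)\leq Cne^{-c\psi(r)}$. The law $\tilde q_r$ is evaluated and sampled in $O(nr^{3d})$ operations.

\end{document}
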